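# The lifetime of propagation of chaos in a network of neurons with random linear interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noiseless network of $N$ linear Hopfield neurons at times that grow with $N$. The weights are centered i.i.d. variables of variance $\sigma^2/N$ with moments of all orders. The initial potentials are bounded, i.i.d. and independent of the weights. We prove that the network undergoes a sharp transition at a time $t_c\sim\sigma^{-1}\sqrt{N\log N/2}$. Let $t\to\infty$ with $t/t_c\to\beta$, and observe the normalized potentials on a window of order $\sqrt t$. For $\beta\le1$ they converge, in finite-dimensional distributions, to independent Gaussian processes. For $1<\beta<\infty$ they converge to dependent stable processes of index $2/\beta$, which share a random, purely atomic power spectrum. For $\beta=\infty$ all neurons follow a single oscillation, whose law we compute. None of these limits depends on the distribution of the weights.

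*AMS Subject Classification (2020):* 60B20, 60F05, 60G52, 60K35, 82C44, 92B20

## 1 Introduction

We ask for how long a network of Hopfield neurons is described by its mean field limit. Sompolinsky, Crisanti and Sommers [SCS] derived mean field equations for asymmetric random networks. Ben Arous and Guionnet [BG] justified equations of this kind by large deviations, for linearly coupled spins with Gaussian weights. Faugeras, Soret and Tanré [FST] solved the linear network with bounded i.i.d. weights. They proved that at fixed times the neurons become independent, with a Gaussian part whose covariance is a Bessel function. They then discussed the long time behavior of this limit. A finite network, however, ends up following its leading eigenvectors, so that independence must be lost at some time.

Growing times have mostly been studied through the energy of the solution. Erdős, Krüger and Renfrew [EKR], following Chalker and Mehlig [CM], proved the Bessel formula for the energy up to time $N^\delta$, for a small $\delta>0$. Feng [F] described the stationary covariance of the noisy network for relaxation times up to $N^{1/2-\varepsilon}$. Seleznova and Dörnemann [SD] treated the Frobenius norm of the powers of a complex Gaussian matrix. Its mean crosses over at powers of order $\sqrt N$, and its higher moments separate from those of the mean at powers of order $\sqrt{N\log N}$. These thresholds depend on the order of the moment, and they do not identify the law beyond them. At the other end, the rightmost eigenvalues form a Poisson process. This is known for real Gaussian weights [AP, CESX] and for complex i.i.d. weights [CEX].

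We determine the limit law of the neurons of the noiseless network on all diverging time scales, for real i.i.d. weights with moments of all orders. Our main result is that propagation of chaos holds up to $t_c\sim\sigma^{-1}\sqrt{N\log N/2}$ and fails at every larger multiple of $t_c$. At time $\beta t_c$, $\beta>1$, the central limit theorem of [FST] is replaced by a stable limit theorem of index $2/\beta$. The contribution of this paper lies at times of order $t_c$ and beyond. Shorter times are included to complete the picture.

The mechanism is the freezing of Derrida's random energy model [D], in the form given in [BKL, BBM]. Time plays the role of the inverse temperature, and the real parts of the eigenvalues are the energies. Two things have to be proved. First, although the matrix is far from normal, the solution splits into almost orthogonal modes of known size. Second, the law of the weights is irrelevant, even though the solution is then carried by a few extreme eigenvalues. For the second point we use the Lindeberg method [TV], with the interpolation of [KY] and the gain of $N^{-1/4}$ at the spectral edge found in [CES1]. We apply it directly to the non-Hermitian resolvent, with a cutoff that controls its own derivatives, so that no local law is needed.

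### Plan of the paper

Section 2 presents the model. Section 3 contains the main result (Theorem 3.1) and its consequence for propagation of chaos. Section 4 deals with times much larger than $t_c$ (Theorem 4.1). The lemmas on which these theorems rest are proved in Sections 5 and 6.

## 2 Network model

The membrane potentials $V^{k,(N)}$, $1\le k\le N$, solve
$$\frac{d}{dt}V^{k,(N)}=-\lambda V^{k,(N)}+\frac1{\sqrt N}\sum_{j=1}^NJ_{kj}V^{j,(N)},\qquad \mathcal L(V_0)=\nu_0^{\otimes N}.$$
This is the model of [FST] without additive noise. We make two hypotheses.

**(H1)** The law $\nu_0$ has compact support, and $\phi_0=\int x^2\,d\nu_0>0$.

**(H2)** The $J_{kj}$ are real, i.i.d. and independent of $V_0$. Their law does not depend on $N$, is centered, and has variance $\sigma^2>0$ and moments of all orders.

After a change of time unit we may take $\sigma=1$. With $X=J/\sqrt N$, the solution is $e^{-\lambda t}e^{tX}V_0$. Convergence in law refers to the joint law of $J$ and $V_0$.

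Define $u_N>0$ and the critical time by
$$32\pi\,u_N^{5/2}e^{2u_N^2}=N^{1/4},\qquad t_c=2u_N\sqrt N\sim\sqrt{\tfrac12N\log N}.$$
With $\tau=t/\sqrt N$ and $\Phi$ the standard normal distribution function, put
$$q=q_N(t)=e^{-2t}I_0(2t)\;\frac{\sinh(\tau^2/2)}{\tau^2/2}\;\Phi(2u_N-\tau).\tag{2.1}$$

We write $G(z)=(z-X)^{-1}$, $R(z)=G(z)-1/z$ and $G_{ab}=a^TGb$, where an integer index $k$ stands for the basis vector $e_k$. The spectral projection of an eigenvalue $\zeta$ is $P_\zeta$. To $z=x+iy$ we attach
$$u=\sqrt N(x-1),\quad \eta=\sqrt N\,y,\quad \kappa=\sqrt N(|z|^2-1),\quad \xi=4u_N(u-u_N),$$
and we set
$$\Omega(a)=\{\kappa<\log N,\ u<a\},\qquad \Omega_K=\{\kappa<\log N,\ \xi<K\}.$$
A *grid* $\Gamma$ is the union of finitely many curves $\partial\Omega_K$ and of finitely many pairs of horizontal segments $\{\sqrt{t_c}\,y=\pm\omega\}$ joining their vertical sides. The values of $K$ and $\omega$ do not depend on $N$.

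An event holds *w.h.p.* if its probability tends to 1. It holds *w.o.p.* if it fails with probability $O(N^{-D})$ for every $D$, uniformly in its parameters.

## 3 Convergence of the particle system at times $O(t_c)$

### 3.1 Mean field limit

For $\beta>1$, let $(\xi_j)$ be a Poisson process on $\mathbb R$ of intensity $e^{-\xi}d\xi$. Give its points independent marks $\mathcal E_j\sim\mathrm{Exp}(1)$ and $\omega_j\sim\mathcal N(0,\beta/2)$. Define the finite measure
$$M_\beta=\begin{cases}\mathcal N(0,1/2),&0\le\beta\le1,\\[2pt] \beta^{5/2}(\beta-1)\sum_je^{\beta\xi_j}\mathcal E_j\,\delta_{\omega_j},&\beta>1.\end{cases}$$

**Theorem 3.1.** *Assume (H1) and (H2). Let $t=t_N\to\infty$ with $t/t_c\to\beta\in[0,\infty)$, and put*
$$Z^{k,(N)}(s)=\frac{e^{(\lambda-1)(t+s\sqrt t)}}{\sqrt{\phi_0\,q_N(t)}}\;V^{k,(N)}(t+s\sqrt t).$$
*The finite-dimensional distributions of $(Z^{k,(N)}(s))_{k\ge1,\,s\in\mathbb R}$ converge to those of a family $(Z^k(s))$. Given $M_\beta$, the $Z^k$ are independent centered Gaussian processes with covariance $\int\cos(\omega(s-s'))\,M_\beta(d\omega)$.*

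**Remark 3.2.** For $\beta\le1$ the covariance is $e^{-(s-s')^2/4}$. For $\beta>1$, the Laplace functional of the Poisson process gives
$$\mathbb E\,e^{i\sum_{k,r}\theta_{kr}Z^k(s_r)}=\exp\Big(-c_\beta\,\mathbb E\Big[\Big(\tfrac12\sum_k\Big|\sum_r\theta_{kr}e^{i\omega_1s_r}\Big|^2\Big)^{1/\beta}\Big]\Big),\tag{3.1}$$
where $c_\beta=(\beta^{5/2}(\beta-1))^{1/\beta}\frac{\pi/\beta}{\sin(\pi/\beta)}$. The limit is therefore symmetric stable of index $2/\beta$.

The proof uses two lemmas, whose proofs are postponed. For real $\theta_r,s_r$ write
$$f(z)=\sum_r\theta_re^{(t+s_r\sqrt t)(z-1)},\qquad\Theta_f(\omega)=\Big|\sum_r\theta_re^{i\omega s_r}\Big|^2.\tag{3.2}$$

**Lemma 3.3.** *Let the weights be Gaussian, let $t$ be as in Theorem 3.1, and let $v$ be a deterministic unit vector. Jointly for finitely many $f$ of the form (3.2),*
$$q^{-1}\|f(X)v\|^2\Rightarrow\int\Theta_f\,dM_\beta,\qquad q^{-1/2}\,v^Tf(X)v\Rightarrow0.$$

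**Lemma 3.4.** *Assume (H2). Let $\Gamma$ be a grid and $v$ a deterministic unit vector with $\|v\|_\infty\le CN^{-1/2}$. Let $\mu_1,\dots,\mu_p$ be deterministic complex measures on $\Gamma$, with $p$ fixed. Suppose that each $|\mu_k|$ has total mass at most $N^{o(1)}$ and gives mass at most $N^{-1/8+o(1)}$ to every disc of radius $N^{-3/8}$. Put*
$$Y=\sqrt N\,\operatorname{Re}\sum_{k\le p}\int G_{kv}(z)\,\mu_k(dz),$$
*and let $\mathbf n$ list the numbers of eigenvalues in the components of $\mathbb C\setminus\Gamma$. Then w.h.p. no eigenvalue lies on $\Gamma$. Uniformly over functions $|h|\le1$, the expectation $\mathbb E[h(\mathbf n)e^{iY}]$ differs by $o(1)$ from its value for Gaussian weights.*

*Proof of Theorem 3.1.* We condition on $V_0$. Almost surely $\|V_0\|^2/N\to\phi_0$, so $v=V_0/\|V_0\|$ is as in Lemma 3.4. Up to a factor $1+o(1)$, a linear combination of the $Z^{k,(N)}(s_r)$ equals
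$$\sqrt N\sum_{k\le p}e_k^Ty_k,\qquad y_k=q^{-1/2}f_k(X)v,$$
with $f_k$ as in (3.2).

Suppose first that the weights are Gaussian. The joint law of the $y_k$ is unchanged if we apply an independent Haar rotation fixing $v$. Their components along $v$ contribute $\sqrt N\,v_k\,v^Ty_k=o_P(1)$. The projections of $e_1,\dots,e_p$ on $v^\perp$ are asymptotically orthonormal. Given $X$, the sum is thus asymptotically centered Gaussian of variance $\sum_k\|y_k\|^2$, and Lemma 3.3 concludes.

For general weights, take $\Gamma=\partial\Omega_K$ and $\mu_k=q^{-1/2}f_k(z)\,dz/(2\pi i)$. When the spectrum lies in $\Omega_K$, the sum above equals $Y$. Let $x_K$ be the abscissa of the vertical side of $\Gamma$, and let $u_1=\min(\tau/2,u_N)$. By (2.1),
$$q=N^{o(1)}t^{-1/2}e^{2\tau u_1-2u_1^2}.\tag{3.3}$$
Now $e^{\tau u_N-\tau u_1+u_1^2}$ is at most $e^{u_N^2}\le N^{1/8}\le t^{1/4}$ if $\tau\ge1$, and it is $N^{o(1)}$ if $\tau\le1$. Therefore on $\Gamma$
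$$q^{-1/2}|f_k(z)|\le N^{o(1)}\,t^{1/2}e^{-t(x_K-\operatorname{Re}z)/2}.$$
Moreover
$$\oint e^{-t(x_K-\operatorname{Re}z)/2}|dz|\le C\big(N^{-1/4}\sqrt{\log N}+t^{-1/2}\big).\tag{3.4}$$
Since $t\le N^{1/2+o(1)}$, both conditions on $\mu_k$ hold. Apply Lemma 3.4 with $h$ the indicator that the spectrum lies in $\Omega_K$. This event has limiting probability $\exp(-e^{-K})$, by Lemma 5.1 for Gaussian weights and then by Lemma 3.4 in general. Let $K\to\infty$. ∎

**Remark 3.5 (Range of the Bessel formula).** The first factor in (2.1) is the prediction of [FST]. It is correct exactly when $t=o(\sqrt N)$. The neurons remain Gaussian and independent well after that time.

**Remark 3.6 (Emergence of rhythms).** For $\beta>1$, each $Z^k$ is a series of sinusoids. The frequencies $\omega_j$ and their powers are common to all neurons. Since $M_\beta$ is not a random multiple of a fixed measure, no common rescaling of the potentials restores independence.

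### 3.2 Propagation of chaos

**Theorem 3.7.** *Under the assumptions of Theorem 3.1, the processes $Z^k$ are independent if and only if $\beta\le1$. The empirical measure $N^{-1}\sum_k\delta_{Z^{k,(N)}(0)}$ converges in law to $\mathcal N(0,\Sigma_\beta)$, where $\Sigma_\beta=1$ for $\beta\le1$ and $\mathbb Ee^{-a\Sigma_\beta}=\exp(-c_\beta a^{1/\beta})$ for $\beta>1$.*

*Proof.* For $\beta>1$, the characteristic function (3.1) of $(Z^1(0),Z^2(0))$ does not factorize. By exchangeability, the joint moments of bounded continuous linear statistics of the empirical measure are given, up to $O(1/N)$, by the law of finitely many neurons. Theorem 3.1 gives the limit, with $\Sigma_\beta=M_\beta(\mathbb R)$. ∎

## 4 Convergence of the particle system at later times

Let $\zeta_1$ be an eigenvalue of $X$ of largest real part, with $\operatorname{Im}\zeta_1\ge0$. Take independent variables $\xi_*$, $\omega_*\sim\mathcal N(0,1/2)$, $\mathcal E\sim\mathrm{Exp}(1)$ and $g_k,g_k'\sim\mathcal N(0,1)$, where $\mathbb P(\xi_*\le K)=\exp(-e^{-K})$.

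**Theorem 4.1.** *Assume (H1) and (H2). There are complex random variables $A_k^{(N)}$, not depending on time, such that*
$$\big(\xi(\zeta_1),\ \sqrt{t_c}\operatorname{Im}\zeta_1,\ (A_k^{(N)})_{k\ge1}\big)\Rightarrow\big(\xi_*,\ |\omega_*|,\ (\sqrt{\mathcal E}(g_k+ig_k'))_{k\ge1}\big)$$
*in finite-dimensional distributions. For every $k$ and every deterministic sequence $t=t_N$ with $t/t_c\to\infty$,*
$$N^{1/4}\sqrt{u_N/\phi_0}\;e^{(\lambda-\operatorname{Re}\zeta_1)t}\,V^{k,(N)}(t)=\operatorname{Re}\big(A_k^{(N)}e^{it\operatorname{Im}\zeta_1}\big)+o_P(1).$$

For $v$ as in Lemma 3.4, define
$$A_k(\zeta)=2N^{3/4}\sqrt{u_N}\,e_k^TP_\zeta v,\qquad B_k=\frac{N^{3/4}\sqrt{u_N}}{2\pi i}\oint_{\partial\Omega_K}e^{t(z-x_K)}G_{kv}(z)\,dz.$$
The Gaussian input, proved in Section 5.4, is the following.

**Lemma 4.2.** *Let the weights be Gaussian and fix $K$ and $p$. W.h.p. no real eigenvalue lies outside $\Omega_K$. For the eigenvalues $\zeta\notin\Omega_K$ of the upper half-plane, the points $\xi(\zeta)$, marked by $(\sqrt{t_c}\operatorname{Im}\zeta,(A_k(\zeta))_{k\le p})$, converge to a Poisson process of intensity $e^{-\xi}d\xi$ on $[K,\infty)$. The limiting marks are i.i.d. copies of $(|\omega_*|,(\sqrt{\mathcal E}(g_k+ig'_k))_{k\le p})$. For any sequence $t\ge2t_c$, the variables $B_k$ are tight.*

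*Proof of Theorem 4.1.* Condition on $V_0$ as before. Put $A_k^{(N)}=A_k(\zeta_1)$, or $0$ if $\zeta_1$ is not simple. Choose a grid that cuts the rectangle $[K,K']\times[0,K']$, in the coordinates $(\xi,\sqrt{t_c}\,y)$, into small cells.

The sum of $A_k(\zeta)$ over a cell is a contour integral of $\sqrt N\,G_{kv}$, and so is $B_k$. The corresponding measures have density at most $N^{1/4+o(1)}$ and mass at most $N^{o(1)}$, by (3.4). By Lemma 3.4, the counts and the cell sums have the limit given by Lemma 4.2, and $B_k$ is tight.

Take $-K$ and $K'$ large and the mesh small. With probability close to 1, there are eigenvalues outside $\Omega_K$, and they all lie in the cells or their mirror images. We may also require that no cell of the first column is occupied, and that no two of these eigenvalues in the upper half-plane lie in the same or adjacent columns. Letting the mesh go to zero gives the first assertion.

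On the same event,
$$N^{3/4}\sqrt{u_N}\,e_k^Te^{tX}v=\sum_{\zeta\notin\Omega_K,\ \operatorname{Im}\zeta>0}\operatorname{Re}\big(A_k(\zeta)e^{t\zeta}\big)+e^{tx_K}B_k.$$
The number $\operatorname{Re}\zeta_1$ exceeds $x_K$ and the other real parts by at least $c/t_c$, where $c>0$ depends only on the mesh. Since $t/t_c\to\infty$, only the term of $\zeta_1$ survives. ∎

## 5 The network with Gaussian weights

Throughout this section the weights are Gaussian. Fix $\varepsilon_0\in(0,1]$ and put
$$u_0=\varepsilon_0u_N/4,\qquad\delta=\varepsilon_0^2/260,\qquad\mathcal R=\{u\ge u_0,\ \kappa\le\log N,\ \eta\ge N^\delta\}.$$
Then $e^{-2u_0^2}\le N^{-4\delta}$ for large $N$. Two points of $\mathcal R$ are *neighbors* if their distance is at most $N^{\delta-1/2}$.

### 5.1 Eigenvalues outside the unit disc

We use two classical formulas. First, the correlation functions $\rho_m$ of the eigenvalues in the upper half-plane are Pfaffians of $2\times2$ blocks [BS, SW]. The entries of the block $(z,w)$ have moduli $S(z,w)$ and $S(z,\bar w)$, where
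$$S(z,w)=\frac{N^{3/2}|z-\bar w|}{\sqrt{2\pi}}\sqrt{\operatorname{erfc}(\sqrt2|\eta_z|)\operatorname{erfc}(\sqrt2|\eta_w|)}\;e^{-\frac N2\operatorname{Re}(z^2+w^2)}\Big|\sum_{k=0}^{N-2}\frac{(Nz\bar w)^k}{k!}\Big|,$$
and $\rho(z):=\rho_1(z)=S(z,z)$. Second, the intensity at $x$ of the real eigenvalues of $\sqrt NX$ is at most $(2\pi)^{-1/2}\,\mathbb P(\mathrm{Poi}(x^2)\le N-2)$ plus the $\chi_N$ density at $|x|$ [EKS].

**Lemma 5.1.** *W.h.p. every eigenvalue outside $\Omega(u_0)$ lies in $\mathcal R$ or its mirror image, and none has $\kappa\ge\frac12\log N$. On $\mathcal R$, with $h=N^{1/4}y$,*
$$\rho\,dx\,dy\sim\Big(\frac{u_N}u\Big)^{3/2}e^{-\xi-\xi^2/(8u_N^2)}d\xi\cdot\frac{2u\,e^{-h^4/2}}{2u+h^2}\sqrt{\frac{8u}\pi}\,e^{-2uh^2}dh.\tag{5.1}$$
*Also $\rho\le N^{1-4\delta}$ and $\rho_m\le C_m\prod\rho(z_i)$ on $\mathcal R$, and $\rho_m\sim\prod\rho(z_i)$ uniformly when no two points are neighbors. The points $(\xi,\sqrt{t_c}\,y)$ with $\xi\ge K$ and $y>0$ converge to a Poisson process of intensity $e^{-\xi}d\xi$, with marks distributed as $|\omega_*|$.*

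*Proof.* The bound $\operatorname{erfc}(x)\le e^{-x^2}/(\sqrt\pi x)$ gives $\rho\le\frac N\pi\,\mathbb P(\mathrm{Poi}(N|z|^2)\le N-2)$, with asymptotic equality when $\eta\to\infty$. The Chernoff bound then yields the first assertion and the bound on $\rho$. On $\mathcal R$ we get
$$\rho\sim\frac{Ne^{-\kappa^2/2}}{\pi\sqrt{2\pi}\,\kappa},\qquad\kappa=2u+h^2+u^2/\sqrt N,$$
which is (5.1).

By Abel summation, the sum in $S(z,w)$ is at most $C/|1-z\bar w|$ times the modulus of its last term. Hence for $z\in\mathcal R$ and $w$ in $\mathcal R$ or its mirror image,
$$\frac{S(z,w)}{\sqrt{\rho(z)\rho(w)}}\le C\,\frac{|z-\bar w|}{\sqrt{|y_zy_w|}}\cdot\frac{\sqrt{\kappa_z\kappa_w/N}}{|1-z\bar w|},\qquad |1-z\bar w|^2=|z-w|^2+\frac{\kappa_z\kappa_w}N .$$
Since $|z-\bar w|\le|z-w|+2\sqrt{|y_zy_w|}$, this ratio is bounded. It is $O(N^{-\delta}\log N)$ when $|z-w|\ge N^{\delta-1/2}$. Expanding the Pfaffian gives the claims on $\rho_m$. The neighborhood of a point has $\rho$-mass $O(N^{-2\delta})$, so the factorial moments converge to those of the Poisson process. ∎

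### 5.2 Eigenvectors

We shall use the Hessenberg form. An $n\times n$ matrix with independent $\mathcal N(0,1/N)$ entries is conjugate, by an orthogonal matrix fixing $e_1$, to a matrix $H$ with independent entries. These are $H_{jk}\sim\mathcal N(0,1/N)$ for $j\le k$, $H_{k+1,k}=b_k\sim\chi_{n-k}/\sqrt N$, and zero below.

Let $\mathbb P_z$ be the Palm law given an eigenvalue at $z=x+iy$, $y>0$. By Edelman's partial Schur decomposition [E], under $\mathbb P_z$ the matrix $X$ is orthogonally similar to
$$\begin{pmatrix}T&W\\0&X'\end{pmatrix},\qquad T=\begin{pmatrix}x&b\\-c&x\end{pmatrix},\quad bc=y^2 .$$
Here $d=b-c\ge0$, $W$ and $X'$ are independent. The density of $d$ is proportional to $d\,(d^2+4y^2)^{-1/2}e^{-Nd^2/2}$. The entries of $W$ are independent $\mathcal N(0,1/N)$. The law of $X'$ is the Gaussian law in dimension $n=N-2$, tilted by $|\det(z-X')|^2$.

The mean of $\|P_z\|^2$ was computed in [WCF], and angles between eigenvectors were bounded by the same decomposition in [BZ]. We need concentration. Let $r_\zeta$ denote a unit right eigenvector.

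**Lemma 5.2.** *Uniformly in $z\in\mathcal R$, $\mathbb E_z\big|\kappa N^{-1/2}\|P_z\|^2-1\big|\to0$. Under $\mathbb P_z$, w.o.p., $|\langle r_z,\bar r_z\rangle|\le N^{-\delta}\log N$, and for every other eigenvalue $\zeta$*
$$|\langle r_z,r_\zeta\rangle|\le\frac{C\log N}{\sqrt N\operatorname{dist}(\zeta,\{z,\bar z\})}.$$

*Proof.* The variable $\sqrt N d$ is stochastically dominated by $\chi_2$. The right eigenvector of $T$ is $(\sqrt b,i\sqrt c)$, so $|\langle r_z,\bar r_z\rangle|=d/(b+c)\le d/(2y)$. A unit eigenvector $r'$ of $X'$ gives the eigenvector $((\zeta-T)^{-1}Wr',r')$, and $W$ is independent of $r'$. This proves the bounds on angles.

Write $G'=(z-X')^{-1}$. Solving for the left eigenvector gives
$$\|P_z\|^2=\Big(1+\frac{d^2}{4y^2}\Big)\big(1+\|G'^T(c_1w_1+ic_2w_2)\|^2\big),$$
where $w_1,w_2$ are the rows of $W$, and $c_1,c_2$ are real functions of $d$ with $c_1^2+c_2^2=1$. The law of $X'$ is invariant under transposition and orthogonal conjugation. Put $L=\sqrt N/\kappa=1/(|z|^2-1)$. We claim that $\|G'e_1\|^2/L\to1$ in $L^1(\mathbb P_z)$.

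Put $X'$ in Hessenberg form, and let $z^mm_m$ be the determinant of the lower right $m\times m$ block of $z-H$. By Cramer's rule,
$$(G'e_1)_k=z^{-k}\pi_k\,m_{n-k}/m_n,\qquad\pi_k=b_1\cdots b_{k-1}.$$
Under the untilted law, $(m_j)$ is a martingale given the $b$'s, and $\pi_k$ is independent of $m_{n-k}$. Its second moment is
$$s_j=\mathbb E|m_j|^2=\sum_{l\le j}\frac{j!}{(j-l)!}(N|z|^2)^{-l}.$$
The tilt is $|m_n|^2/s_n$, so
$$\mathbb E_z\big|(G'e_1)_k-z^{-k}\big|^2=|z|^{-2k}\,\frac{s_{n-k}\,\mathbb E(\pi_k-1)^2+s_n-s_{n-k}}{s_n}.$$
The fraction is bounded. For $k=O(L)=o(\sqrt N)$ it tends to zero, because $s_{n-k}\sim L$ and $\mathbb E(\pi_k-1)^2=O(k^2/N)$. As $\sum_{k\le n}|z|^{-2k}\sim L$, the claim follows.

Consequently $w_r^TAw_r/L\to1$ in $L^1$, where $A=G'^*G'$. It remains to bound the cross term. Since $\operatorname{Tr}A\bar A\ge0$, we have $\|A\|_{HS}\le\sqrt2\,\|\operatorname{Re}A\|_{HS}$. The $L^1$ and $L^2$ norms of a Gaussian quadratic form are comparable. Hence
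$$\mathbb E_z|w_1^TAw_2|\le C\,\mathbb E_z\big|w_1^TAw_1-N^{-1}\operatorname{Tr}A\big|=o(L).\qquad∎$$

### 5.3 The resolvent

Related tail bounds were obtained by supersymmetry in [CES2]. We give a direct proof of the form that we need.

**Lemma 5.3.** *Let $0<\vartheta<1$, $0\le\kappa\le2\log N$, $y\ne0$ and $s\ge\log N$. Then*
$$\mathbb P\big(\|G(z)\|_{HS}\ge sN^{3/4}\big)\le C_\vartheta\,s^{-1-\vartheta}\varpi(z),\qquad\varpi(z)=e^{-\kappa^2/2}+|\eta|^{-\vartheta}e^{-\eta^2/2}.$$

*Proof.* Let $W=(w_1,w_2)$ have two independent $\mathcal N(0,I/N)$ columns, independent of $X$. Let $U$ be the $N\times2$ matrix formed by the real and imaginary parts of $G(z)(w_1+iw_2)$. Denote by $a_1\le a_2$ the eigenvalues of $A=(I+U^TU)^{-1}$, and put $\alpha_r=\sqrt Na_r$. By the Paley–Zygmund inequality given $X$, it suffices to bound $\mathbb P(\alpha_1\le\epsilon)$ for $\epsilon=2/s^2$.

The matrix $U$ solves $XU+W=UT$, with $T=\left(\begin{smallmatrix}x&y\\-y&x\end{smallmatrix}\right)$. Changing variables from $W$ to $U$ shows that its density is
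$$\Big(\frac N{2\pi}\Big)^N(\det A)^{N/2}e^{-\frac N2\operatorname{Tr}(T^TU^TUTA)}\,\mathcal D,\qquad\mathcal D=\mathbb E\big[|\det(z-X)|^2\,\big|\,XU+W=UT\big].$$
The trace equals $|z|^2(2-a_1-a_2)+y^2\Delta$, where $\Delta=(a_2-a_1)^2/(a_1a_2)$.

To compute $\mathcal D$, rotate so that the columns of $U$ are multiples of $e_1$ and $e_2$. The entries of $X$ are then conditionally independent. Their variance is $v_j=a_j/N$ in the columns $j=1,2$, and $v_j=1/N$ elsewhere. Their mean $UTAU^T$ is a $2\times2$ block $M$. With $B=z-UTAU^T$ and $B_1,B_2$ its first columns, one finds
$$\det(z-M)=z\big[iy(a_1+a_2)+\bar za_1a_2\big],\qquad a_2\|B_1\|^2+a_1\|B_2\|^2\le(x^2a_1a_2+2y^2)(a_1+a_2).$$
Multilinearity and the Cauchy–Binet formula give $\mathcal D=\sum_I|I|!\prod_{j\in I}v_j\,\det(B_{I^c}^*B_{I^c})$, the sum being over sets $I$ of columns. We also have $\sum_k\frac{(N-2)!}{(N-2-k)!}N^{-k}(k+1)^j\le CN^{(j+1)/2}$ for $j\le2$. Therefore
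$$\mathcal D\le C|z|^{2N}\sqrt N\Big[|\det(z-M)|^2+\frac{a_2\|B_1\|^2+a_1\|B_2\|^2}{\sqrt N}+\frac{a_1a_2}N\Big]\le\frac{C|z|^{2N}}{N^{3/2}}\,\alpha_2(1+\alpha_2)^2(\eta^2+\alpha_1).$$

The image of $dU$ under $\Sigma=U^TU$ is $\frac{(2\pi)^N}{4\pi(N-2)!}(\det\Sigma)^{(N-3)/2}d\Sigma$, and $d\Sigma=(\det A)^{-3}dA$. We use Stirling's formula and $(1-a)^{(N-3)/2}\le Ce^{-Na/2-Na^2/4}$. The density of $(\alpha_1,\alpha_2)$ is then at most
$$Ce^{-\kappa^2/2}\,\frac{\alpha_2-\alpha_1}{(\alpha_1\alpha_2)^{3/2}}\,e^{-\eta^2\Delta/2}\,\alpha_2(1+\alpha_2)^2(\eta^2+\alpha_1)\prod_{r=1,2}e^{\kappa\alpha_r/2-\alpha_r^2/4}.$$
For $\alpha_1\le\epsilon$ and $\alpha_2\le4\alpha_1$ the last product is bounded, and the integral over $\alpha_2$ is $O(e^{-\kappa^2/2})$. This region contributes $C\epsilon e^{-\kappa^2/2}$.

For $\alpha_2>4\alpha_1$ we have $\Delta/2\ge\frac12+\alpha_2/(8\alpha_1)$, whence
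$$(\eta^2+\alpha_1)e^{-\eta^2\Delta/2}\le Ce^{-\eta^2/2}(1+\alpha_2)|\eta|^{-\vartheta}(\alpha_1/\alpha_2)^{1+\vartheta/2}.$$
This region contributes at most $C_\vartheta\,\epsilon^{(1+\vartheta)/2}|\eta|^{-\vartheta}e^{-\eta^2/2}(1+\kappa)^3e^{-\kappa^2/4}$. ∎

**Lemma 5.4.** *Fix real unit vectors $a,b$ and points with $1\le|z|,|w|\le2$. Then w.o.p.*
$$\|G(z)b\|\le\frac{C\log N}{\sqrt N}\|G(z)\|_{HS},\qquad|R_{ab}(z)|\le\frac{C\log N}{\sqrt N}\|G(z)b\|,$$
$$|1-z\bar w|\,|\langle G(z)b,G(w)b\rangle|\le C\log N\,\big(1+N^{-1/4}\|G(z)b\|\big)\big(1+N^{-1/4}\|G(w)b\|\big).$$

*Proof.* Orthogonal invariance gives the first bound, and the second when $a\perp b$. Take $b=e_1$ and pass to the Hessenberg form, with $b_0=1$ and $b_N=0$. Define
$$\psi_N=1,\qquad b_{k-1}\psi_{k-1}=z\psi_k-\varepsilon_k,\qquad\varepsilon_k=\sum_{j\ge k}H_{kj}\psi_j .$$
With $\psi=(\psi_1,\dots,\psi_N)$ we have $\varphi:=G(z)e_1=\psi/\psi_0$. Given the $b$'s and the rows below the $k$-th, $\varepsilon_k$ is centered Gaussian with variance at most $\|\psi\|^2/N$. Since $z\varphi_1-1=\varepsilon_1/\psi_0$, the second bound holds for $a=b$ too.

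Let primes refer to $w$. The sums $\sum\varepsilon_k\bar\psi'_k$ and $\sum\psi_k\bar\varepsilon'_k$ are martingales, indexed by decreasing $k$, with conditionally Gaussian increments. Their brackets are at most $\|\psi\|^2\|\psi'\|^2/N$. W.o.p. both norms lie in $[1,e^{N^2}]$. Apply the exponential martingale inequality for each dyadic value of their product. It shows that both sums are w.o.p. $O(N^{-1/2}\log N\,\|\psi\|\|\psi'\|)$. Also $b_k^2=1-k/N+O(N^{-1/2}\log N)$ w.o.p.

Multiply the recursion for $\psi$ by the conjugate of the one for $\psi'$, sum over $k$, and divide by $\psi_0\bar\psi_0'$. This gives
$$(z\bar w-1)\sum_k\varphi_k\bar\varphi'_k+\sum_k\frac kN\varphi_k\bar\varphi_k'+\sum_k\frac{\varepsilon_k\bar\varepsilon'_k}{\psi_0\bar\psi'_0}=1+O\Big(\frac{\log N}{\sqrt N}\|\varphi\|\|\varphi'\|\Big).$$
When $w=z$, the three terms on the left are nonnegative, so each is bounded by the right side. For $w\neq z$, bound the second and third terms by Cauchy–Schwarz. ∎

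**Corollary 5.5.** *Let $\epsilon>0$.*

*(i) For every grid $\Gamma$, w.h.p. $\sup_\Gamma\|G\|_{HS}\le N^{3/4+\epsilon}$.*

*(ii) Let $t\asymp t_c$ and $x_0=1+u_0/\sqrt N$, and let $v$ be a unit vector. If $f$ is deterministic and $|f(z)|\le e^{-t(x_0-\operatorname{Re}z)/2}$ on $\partial\Omega(u_0)$, then w.h.p. $\|\oint_{\partial\Omega(u_0)}fGv\,dz\|^2\le N^{-1/4+\epsilon}$.*

*Proof.* (i) Put $r=N^{-1/2}/\log N$ and let $\Gamma^r$ be the $r$-neighborhood of $\Gamma$. By Lemma 5.1, w.h.p. it contains no eigenvalue. The function $(N^{-3/4}\|G\|_{HS}-\log N)_+$ is then subharmonic there, so its supremum on $\Gamma$ is at most $r^{-2}$ times its integral over $\Gamma^r$. By Lemma 5.3, that integral has expectation at most $C\int_{\Gamma^r}\varpi\le N^{-1+o(1)}$. Indeed, the straight parts of $\Gamma^r$ have area $N^{-3/4+o(1)}$, and $e^{-\kappa^2/2}\le N^{-1/4+o(1)}$ on them. Markov's inequality concludes.

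(ii) Fix $1<p<2$ and put $F=|f|(1+N^{-3/4}\|G\|_{HS})$. Lemma 5.3 with $\vartheta>p-1$, and the analogue of (3.4), give $\mathbb E\oint F^p|dz|\le N^{-1/4+o(1)}$. By Fubini's theorem, w.h.p. the pairs $(z,w)$ for which Lemma 5.4 fails have measure at most $N^{-D}$. By Hölder's inequality they are negligible. The other pairs contribute at most
$$C\log^3N\iint\frac{F(z)F(w)}{|z-w|+N^{-1/2}}\,|dz||dw|\le N^{1/p-1/2+o(1)}\|F\|_p^2,$$
by Young's inequality. This is $N^{1/(2p)-1/2+o(1)}$ in probability. Take $p$ close to 2. ∎

### 5.4 Proofs of Lemma 3.3 for $\beta>0$ and of Lemma 4.2

Take $\varepsilon_0=\min(\beta,1)$ and fix $K$. Let $\mathcal S$ be the set of eigenvalues in $\mathcal R\cap\Omega_K$. We work on the event that there is no eigenvalue outside $\Omega_K$, and let $K\to\infty$ at the end. By invariance we may take $v=g/\|g\|$, with $g$ a standard Gaussian vector independent of $X$.

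**Step 1: the expected energy.** Put
$$\mathsf w(z)=\frac{2e^{2\tau u}}{\sqrt N\,\kappa}=m\,\frac{2u_N}\kappa\,e^{\xi t/t_c},\qquad m=\frac{e^{2\tau u_N}}{u_N\sqrt N}.$$
The definitions of $q$ and $u_N$, and the asymptotics of $\Phi$, give
$$m/q\to\beta^{5/2}(\beta-1)_+.\tag{5.2}$$
For $\beta>1$, (5.1) shows that $\int_{\mathcal R\cap\Omega_K}\mathsf w\rho=O(q)$, and that the region $\xi<-K'$ contributes $O(qe^{-(\beta-1)K'/2})$. For $\beta\le1$ it gives
$$\int_{\mathcal R\cap\Omega_K}\mathsf w\rho\sim\frac{e^{\tau^2/2}}{8\pi N^{1/4}}\int_{u_0}^{u_N+K/(4u_N)}u^{-5/2}e^{-2(u-\tau/2)^2}du\sim\frac{e^{\tau^2/2}\,\Phi(2u_N-\tau)}{2\sqrt\pi\,N^{1/4}\tau^{5/2}}\sim q.\tag{5.3}$$
This integral concentrates on $u\sim\tau/2$. Under its weight, $\sqrt t\,y=\sqrt\tau\,h$ therefore converges in law to $|\omega_*|$.

**Step 2: the inner part is negligible.** W.h.p. $f(X)v$ is the sum of $(2\pi i)^{-1}\oint_{\partial\Omega(u_0)}fGv\,dz$ and of the terms $f(\zeta)P_\zeta v$ over $\mathcal S$ and its mirror image. By Corollary 5.5(ii), the integral has squared norm at most $N^{-1/4+\epsilon}e^{2\tau u_0}$. By (3.3), $q\ge N^{-1/4-o(1)}e^{4\tau u_0}$. Since $\tau u_0\asymp\log N$, the integral is $o_P(\sqrt q)$.

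**Step 3: almost orthogonality.** By Lemma 5.1, the expected number of points of $\mathcal S$ with at least $j$ neighbors is $O(N^{1-2j\delta})$. So w.h.p. the number of neighbors is bounded. Call a point *isolated* if it has none.

W.h.p. the angle bounds of Lemma 5.2 hold at all points of $\mathcal S$. These points lie in a vertical strip of width less than $\frac12N^{\delta-1/2}$. In a row of the Gram matrix of $(r_\zeta,\bar r_\zeta)_{\zeta\in\mathcal S}$, the off-diagonal entries that do not come from neighbors thus sum to $O(N^{-\delta}\log^2N)$ in absolute value. This matrix therefore has bounded norm, and its restriction to the isolated points is $I+o(1)$ in operator norm. By transposition, the same is true of the unit left eigenvectors $l_\zeta$.

The $\mathbb P_z$-probability of having a neighbor is $O(N^{-2\delta})$. By Lemma 5.2 and Step 1, the non-isolated points contribute $o_P(\sqrt q)$ to $f(X)v$.

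For the isolated points, $\|P_\zeta g\|=\|P_\zeta\|\,|l_\zeta^Tg|$. Given $X$, the real and imaginary parts of the $\sqrt2\,l_\zeta^Tg$ form a Gaussian vector of covariance $I+o(1)$. Multiplying it by the inverse square root of its covariance produces i.i.d. $\mathrm{Exp}(1)$ variables $\mathcal E_\zeta$, independent of $X$, with $\mathbb E\big[\,\big||l_\zeta^Tg|^2-\mathcal E_\zeta\big|\ \big|\,X\big]=o(1)$ uniformly. We give independent marks to the other points. Finally $|f(z)|^2=e^{2\tau u}(\Theta_f(\sqrt t\,y)+o(1))$ on $\mathcal R$. With Lemma 5.2 we arrive at
$$\|f(X)v\|^2=\sum_{\zeta\in\mathcal S}\mathsf w(\zeta)\,\Theta_f(\sqrt t\operatorname{Im}\zeta)\,\mathcal E_\zeta+o_P(q).\tag{5.4}$$

**Step 4: the two phases.** If $\beta\le1$, the sum in (5.4) has mean $q(\int\Theta_f\,dM_\beta+o(1))$, by (5.3). By Lemma 5.1 its variance is at most $C\int\mathsf w^2\rho+o(q^2)\le C_K\,mq+o(q^2)$. This is $o(q^2)$ by (5.2).

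If $\beta>1$, Step 1 reduces the sum to $-K'\le\xi\le K$. There $\mathsf w/q\to\beta^{5/2}(\beta-1)e^{\beta\xi}$ for bounded $\sqrt{t_c}\,y$, and the Poisson convergence of Lemma 5.1 applies. This proves the first assertion of Lemma 3.3.

**Step 5: the component along $v$.** This step also applies to $\beta=0$, once the first assertion is known. Put $A=f(X)$. For uniform $v$, the bound $\|Av\|^2=O_P(q)$ implies $\|A\|_{HS}^2=O_P(Nq)$, by the Paley–Zygmund inequality. Moreover
$$\mathbb E\big[|v^TAv|^2\,\big|\,X\big]\le N^{-2}\big(|\operatorname{Tr}A|^2+2\|A\|_{HS}^2\big).$$
Eigenvalues with real part at most $1-t^{-1/2}$ have $|f|\le Ce^{-\sqrt t/2}=o(\sqrt q)$. The others number $o_P(N)$, by the circular law. Schur's inequality $\sum|f(\zeta)|^2\le\|A\|_{HS}^2$ then gives $\operatorname{Tr}A=o_P(N\sqrt q)$, as required.

*Proof of Lemma 4.2.* Take $\varepsilon_0=1$. W.h.p. the eigenvalues outside $\Omega_K$ are isolated, and their number is tight. By Lemma 5.2 and Step 3, the variables $2u_N\sqrt N\,\|P_\zeta v\|^2$ converge to independent exponentials, independent of the eigenvalues. The vectors $r_\zeta$, $\bar r_\zeta$ and $v$ are asymptotically orthonormal. Rotating about $v$, as in the proof of Theorem 3.1, gives the law of the marks.

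The same rotation shows that $B_k$ is tight if the vector $\oint_{\partial\Omega_K}e^{t(z-x_K)}Gv\,dz$ has squared norm $O_P(N^{-1/2}/u_N)$. Move the contour to $\partial\Omega(u_0)$ and use $|e^{t(z-x_K)}|\le|e^{2t_c(z-x_K)}|$. By Corollary 5.5(ii), the new integral has squared norm at most $N^{-1/4+\epsilon}e^{-6u_N^2}=N^{-1+\epsilon+o(1)}$. By Step 3, the residues contribute at most $C\sum_{\mathcal S}e^{2(\xi-K)}\|P_\zeta v\|^2$. This has expectation $O(N^{-1/2}/u_N)$, by (5.1) and Lemma 5.2. ∎

### 5.5 Proof of Lemma 3.3 for $\beta=0$

We count sentences as in [FST], and contract them as in [FS]. Take $v=e_1$ and write $f(X)=\sum w_\ell X^\ell$. The $w_\ell$ are combinations of Poisson weights, so $|w_\ell|\le Ct^{-1/2}$. Let $Q$ be the squared norm of $\sum w_\ell X^\ell e_1$ restricted to the window $|\ell-t|\le t^{0.51}$.

For $n=2,4$, the moment $\mathbb EQ^{n/2}$ is a sum over $n$ words starting at $1$, of lengths $\ell_1,\dots,\ell_n$. Words 1 and 2 have a common end, and so do words 3 and 4. A Wick pairing of their steps glues them into a directed graph in which each edge is used twice. It contributes $N^{-g}\prod w_{\ell_r}$, where $g$ is the cycle rank of the graph.

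Erase the vertices of degree two other than the root and the ends. This leaves a reduced pairing with $b$ edges, and
$$b=2g-2+\sum_{\text{vertices}}(2-\tfrac12\deg).$$
Unmarked vertices now have degree at least four. Hence $j:=2g+n/2-b\ge0$, and $j\ge2$ if $n=4$ and the two ends coincide. There are at most $C^bb^g$ reduced pairings with given $(b,g)$. Indeed, for given word lengths, the sum of $b^{-g}$ over all pairings is a moment of a $b\times b$ Gaussian matrix, and is at most $\mathbb E\|X_b\|^{2b}\le C^b$.

A pairing is recovered from its reduction and the lengths of the $b$ edges. Let $d$ be the rank of the linear map from these lengths to $(\ell_1,\dots,\ell_n)$. At most $Ct^{0.51d}(Ct)^{b-d}/(b-d)!$ choices of lengths fit in the window. Since $g\le b\le\min(2g+2,Ct)$, the pairings with given $(b,g,d)$ contribute at most
$$t^{-0.49d-\min(j,1)}\,C^{g+1}\big(\tau^2/\max(g,1)\big)^g.$$
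Summing over $b$ and $g$ costs a factor $Ce^{C\tau^2}$, which is $t^{o(1)}$ because $\beta=0$.

Join two words, possibly equal, when they share an edge. Then $d$ is $n$ minus the number of bipartite components of this graph. So $d\ge n/2+1$ unless the graph is a perfect matching. Matched words have the same end, so the matchings $(13)(24)$ and $(14)(23)$ have $j\ge2$. All these terms are $o(t^{-n/4})$.

The remaining pairings give $(\sum w_\ell^2h_\ell)^{n/2}$. Here $h_\ell=N^{-1}\mathbb E\operatorname{Tr}X_{\mathbb C}^\ell X_{\mathbb C}^{*\ell}$ for a complex Gaussian matrix of variance $1/N$, and by [AZ] (see also [SD])
$$h_\ell=\frac N{(\ell+1)(\ell+2)}\Big[\prod_{k=0}^{\ell+1}\Big(1+\frac kN\Big)-\prod_{k=0}^{\ell+1}\Big(1-\frac kN\Big)\Big]\sim\frac{\sinh(\tau^2/2)}{\tau^2/2}$$
in the window. The identity $\sum_\ell(ab)^\ell/\ell!^2=I_0(2\sqrt{ab})$ gives $\sum w_\ell^2=e^{-2t}I_0(2t)(\int\Theta_f\,dM_0+o(1))$. By Chebyshev's inequality, $Q/q\to\int\Theta_f\,dM_0$ in probability.

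Outside the window and for $\ell\le20t$, the same count gives $\mathbb E\|X^\ell e_1\|^2\le t^{1+o(1)}$, while $\sum|w_\ell|\le Ce^{-ct^{0.02}}$. For $\ell>20t$ we use that $\|X\|\le3$ w.h.p. Both parts are negligible. ∎

## 6 The network with general weights

We prove Lemma 3.4. Fix a small $\delta>0$, unrelated to that of Section 5. We write $A\lesssim B$ for $A\le C_\delta N^{C\delta}B$, with $C$ absolute. Let $\Gamma'$ be an $N^{-10}$-net of $\Gamma$ that is stable under conjugation, and let $\mathcal B=\{e_1,\dots,e_N,v\}$.

**Step 1: the cutoff.** We call *observables* the following functions of $X$. The spectral parameters range over $\Gamma'$, the vectors $b,b_r$ over $\mathcal B$, and the indices $k,k_r$ over $\{1,\dots,N\}$.

- (a) $N^{1/4-\delta}R_{kb}(z)$;
- (b) $N^{1/4-\delta}\sum_lR_{lb_1}(z_1)R_{lb_2}(z_2)R_{lb_3}(z_3)$;
- (c) $N^{1/4-\delta}\sum_lR_{k_1l}(z_1)R_{k_2l}(z_2)R_{k_3l}(z_3)$;
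- (d) $N^{-7/16}\sum_lG_{lv}(z)G_{lv}(w)$, for $|z-\bar w|\ge N^{-3/8}$.

There are at most $N^{34}$ of them. Fix an integer $m\ge100/\delta$ and let $S=\sum_f|f|^{2m}$, summed over all observables.

For Gaussian weights, w.h.p. all observables are at most $N^{-\delta/2}$, so that $S\to0$. For (a) and (d) this follows from Lemma 5.4 and Corollary 5.5(i). Type (c) follows from (b) by transposition.

For (b), let $E=\operatorname{span}(b_1,b_2,b_3)$ and $x_r=R(z_r)b_r$. The same results give $\|x_r\|\le N^{1/4+\epsilon}$, and bound the projection of $x_r$ on $E$ by $N^{-1/4+\epsilon}$. The law of $(x_1,x_2,x_3)$ is invariant under rotations fixing $E$. Realize a Haar rotation by orthonormalizing, in $E^\perp$, six independent $\mathcal N(0,I/N)$ vectors $g_s$. We can then write
$$x_r=y_r+\sum_sc_{rs}g_s,\qquad\|y_r\|\le N^{-1/4+2\epsilon},\quad|c_{rs}|\le N^{1/4+2\epsilon}.$$
W.o.p. $\|g_s\|_\infty\le N^{-1/2+\epsilon}$ and $|\sum_lg_{sl}g_{s'l}g_{s''l}|\le N^{-1+\epsilon}$. A term containing some $y_r$ is bounded by two $\ell^2$ norms and one $\ell^\infty$ norm. So the sum in (b) is at most $N^{-1/4+C\epsilon}$, as required.

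If $S\le3$, then $\|G\|\le N$ on $\Gamma'$, and no eigenvalue lies on $\Gamma$. Moving the measures $\mu_k$ to $\Gamma'$ then changes $Y$ by $o(1)$, and we do so. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$F(X)=\chi(S)\,h(\mathbf n)\,e^{iY},$$
with $F=0$ when an eigenvalue lies on $\Gamma'$. Since $\mathbf n$ is locally constant on $\{S<3\}$, the function $F$ is smooth.

It suffices to show that $\mathbb EF$ differs by $o(1)$ from its Gaussian value. Indeed, the case $h=1$, $Y=0$ then shows that $\mathbb E\chi(S)\to1$ for general weights too.

**Step 2: deterministic bounds.** In Steps 2 to 4 we assume that all observables are at most 3. Write $\langle\cdot\rangle$ and $\|\cdot\|_s$ for the mean and the $L^s$ norm over uniform indices $i,j$. Since $G_{lb}=R_{lb}+b_l/z$,
$$|G_{lb}|\lesssim N^{-1/4}+\mathbf 1_{b=e_l},\qquad\Big|\sum_lG_{lb_1}G_{lb_2}G_{lb_3}\Big|\lesssim1.\tag{6.1}$$
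The second bound improves to $N^{-1/4}$ if at least one $G$ is replaced by $R$ and no factor $G_{lv}$ remains. The same statements hold for the row sums $\sum_lG_{k_1l}G_{k_2l}G_{k_3l}$.

Let $\partial=\partial/\partial X_{ij}$, so that $\partial^kG_{ab}=k!\,G_{ai}G_{ji}^{k-1}G_{jb}$. Put $D_{ij}=\partial Y$, and let $\gamma_i=N^{1/4}$ for $i\le p$ and $\gamma_i=1$ otherwise. Then
$$|D_{ij}|\lesssim\gamma_i,\qquad\sum_jD_{ij}^2\lesssim\gamma_i^2N^{15/16},\qquad\|D\|_4^4\lesssim N^{-1/16}.\tag{6.2}$$
For the middle bound, expand the square as a double integral. Use (d) when $|z-\bar w|\ge N^{-3/8}$, and the hypothesis on small discs otherwise. The last bound follows from the first two.

We also have, for $b\in\mathcal B$,
$$\Big|\sum_jD_{ij}^2G_{jb}\Big|\lesssim\gamma_i^2N^{15/32}.\tag{6.3}$$
To see this, let $D'$ be $D$ with $G_{jv}$ replaced by $R_{jv}$, so that $|D-D'|\lesssim\gamma_iN^{-1/4}$. By (b), $|\sum_jD'^2R_{jb}|\lesssim\gamma_i^2N^{1/4}$. By (6.2) and Cauchy–Schwarz, $\sum_j|D^2-D'^2||R_{jb}|\lesssim\gamma_i^2N^{15/32}$. Finally $\sum_jD^2|b_j|\lesssim\gamma_i^2N^{7/16}$.

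**Step 3: the form of the derivatives.** Let $1\le k\le4$. We say that $\partial^kf$ has *column form of weight $\Lambda$* if it is a linear combination of products $\prod_{r\le k}G_{jb_r}(z_r)$ with two properties. The coefficients, the $b_r$ and the $z_r$ do not depend on $j$. The sum of the moduli of the coefficients is bounded by a deterministic function of $i$ whose $L^{4/k}$ norm is $\lesssim\Lambda$. *Row form* is defined in the same way, with products $\prod_{r\le k}G_{k_ri}(z_r)$ and with $i,j$ exchanged.

The formula for $\partial^kG$, together with (6.1) and its improvement, gives the following table.

| function | forms | weight $\Lambda$ |
|---|---|---|
| $Y$ | column and row | $N^{1/4}$ |
| (a) | column and row | $1$ |
| (b) | column | $1$ if $k\le2$, $N^{1/4}$ if $k\ge3$ |
| (c) | row | $1$ if $k\le2$, $N^{1/4}$ if $k\ge3$ |
| (d) | column and row | $N^{1/16}$ |

For example, in (b) the coefficients are $N^{1/4-\delta}$ times triple sums in which some factors $R_{lb}$ have become $G_{li}$. At least one $R$ is left when $k\le2$.

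In particular, $|\partial^kf|$ has a deterministic envelope of $L^{4/k}$ norm $\lesssim\Lambda N^{-k/4}$. Pointwise, $|\partial f|\lesssim N^{1/4}$ for every observable, and $|\partial^2Y|\lesssim N^{1/4}$.

By the chain rule, $\partial^kF$ is a linear combination of products $\Pi$, of total order $k$, of derivatives of $Y$ and of observables. Its coefficients do not depend on $(i,j)$. The sum of their moduli is $\lesssim1$, because on the support of $F$
$$\sum_f|f|^{2m-4}\le N^{68/m}S^{1-2/m}\lesssim1 .$$

**Step 4: third derivatives.** We claim that $|\langle\Pi\rangle|\lesssim N^{-1/2-1/64}$ for every product of order three. Hölder's inequality gives the bound $N^{-3/4}\prod\Lambda$. If all factors have a common form, we may first sum over the corresponding index, and (6.1) gives $N^{-1}\prod\Lambda$.

*Case 1: at most one factor is a derivative of $Y$.* With a common form, $\prod\Lambda\le N^{3/8}$, which suffices. Otherwise $\Pi$ contains a factor of type (b) and one of type (c). If $Y$ does not appear, $\prod\Lambda\le N^{1/16}$ and Hölder's inequality suffices. If it does, the bound is $\|D\|_4N^{-1/2}$, and we use (6.2).

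*Case 2: $\Pi=D^2\,\partial f$ with $f$ of type (b).* The coefficients in the column form of $\partial f$ are $\lesssim1$. So (6.3) gives $N^{-17/32}$.

*Case 3: $\Pi$ is $D\,\partial^2Y$, or $D^3$, or $D^2\partial f$ with $f$ of type (a), (c) or (d).* All factors have row form.

Consider first the rows $i>p$. There $G_{ki}=R_{ki}$ for $k\le p$, so the row sums are $\lesssim N^{-1/4}$. This gives $N^{-5/4}\prod\Lambda\le N^{-11/16}$, except for $D^3$. For $D^3$ the sums over $i$ and $j$ factorize, and give $N^{3/2}N^{-5/4}N^{-1}=N^{-3/4}$.

For each row $i\le p$, it is enough to show that $|\sum_j\Pi|\lesssim N^{3/2-1/32}$. For $D\,\partial^2Y$, (6.1) gives $N$. For $D^3$, write one factor in column form, with coefficients $\lesssim\sqrt N$, and use (6.3). For $D^2\partial f$, we have $|\partial f|\lesssim1$ except for at most one $j$, and (6.2) gives $N^{23/16}$.

This proves the claim. Hence $|\langle\partial^3F\rangle|\lesssim N^{-1/2-1/64}$ for every matrix $X$.

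**Step 5: fourth derivatives.** Let $X_a=X+ae_ie_j^T$, with $|a|\le2N^{\delta-1/2}$. Suppose that this segment meets the support of $F$. The bound $|\partial f|\lesssim N^{1/4}$ and a continuity argument show that every observable varies by at most $N^{-1/5}$ along it. Steps 2 and 3 therefore hold on the whole segment, and $S(X)\le C_m$.

The coefficients in the chain rule at $X_a$ are bounded by those obtained on replacing each $|f|$ by $|f(X)|+N^{-1/5}$. These bounds do not depend on $(i,j)$, and their sum is still $\lesssim1$.

For a product of order four other than $D^4$, the envelopes give $N^{-1}\prod\Lambda\le N^{-3/16}$. For $D^4$ we use $|D_{ij}(X_a)|\lesssim|D_{ij}(X)|+N^{-1/4}$ and (6.2). Thus, for every $X$,
$$\big\langle\sup_a|\partial^4F(X_a)|\big\rangle\lesssim N^{-1/16}.$$

**Step 6: interpolation.** Let $X^\theta$ have independent entries, each following the general law with probability $\theta$ and the Gaussian law otherwise. The derivative of $\mathbb EF(X^\theta)$ in $\theta$ is the sum over $(i,j)$ of the change in expectation when the law of that entry is switched.

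Expand $F$ to third order about $X_{ij}=0$. The first two moments cancel. In the third-order term, move the point of evaluation back to $X^\theta$, at the cost of a fourth derivative. Entries larger than $N^{\delta-1/2}$ are negligible by (H2), since $F$ and its first four derivatives are polynomially bounded. We obtain
$$\Big|\frac d{d\theta}\mathbb EF(X^\theta)\Big|\lesssim N^{1/2}\,\mathbb E\big|\langle\partial^3F\rangle\big|+\mathbb E\big\langle\sup_a|\partial^4F(X^\theta_a)|\big\rangle+N^{-1}\lesssim N^{-1/64}.$$
For small $\delta$ this tends to zero, uniformly in $\theta$. Lemma 3.4 follows. ∎
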